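\documentclass[11pt]{article}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\plog}{\mathrm{polylog}}

\begin{document}

\begin{center}
{\Large\textbf{An Optimal Low Power Mesh Algorithm for Image Labeling}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.2in}

\centerline{\textbf{Abstract}}
\medskip

\noindent
We consider labeling the connected figures of an $n\times n$ image on a mesh-connected computer with words of logarithmic length, when at most $s$ processors may be active at once.
Stout showed that $O((n^2\log s)/s)$ time suffices for $2\le s\le n\log n$, and asked whether the logarithm can be removed.
We show that it can.
If pixels are adjacent when they share an edge, then for any number of colors and every $s$ the figures can be labeled deterministically in $\Theta(n^2/s+n)$ time, which is optimal.
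For images of any fixed dimension $d\ge2$, with corner adjacency allowed, a second deterministic algorithm takes $O((n^d\log\log n)/s+n)$ time on a $d$-dimensional mesh.
It takes the optimal $\Theta(n^d/s)$ time when $s\le n^{d-1-\epsilon}$ for a fixed $\epsilon>0$.
\bigskip

\section{Introduction}

An image fits naturally on a mesh of processors, and labeling its connected figures is one of the oldest problems studied on such machines~\cite{MillerStout,NassimiSahni}.
A fully powered $n\times n$ mesh solves it in $\Theta(n)$ time, but spends $\Theta(n^3)$ energy.
Depth-first search spends only $\Theta(n^2)$ energy, but takes $\Theta(n^2)$ time.
Since a large chip can power only some of its circuits at once, it is important to know what is possible between these extremes.

Stout~\cite{Stout06,Stout22} studied this question by limiting the peak power $s$, the number of processors active at the same time.
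Theorem~1 of~\cite{Stout22} labels an image in $\Theta((n^2\log s)/s)$ time for $s\le n\log n$.
(The statement there has $n$ in place of $n^2$; we quote the bound given by its proof.)
Whether the logarithmic factor can be eliminated was left open, and we know of no later improvement.
Related work treats sorting on power-limited meshes with added optical links~\cite{PoonStout}, and scans, sorting and tree problems in a model that charges each message for the distance it travels~\cite{Baumann,Gianinazzi}.

This paper gives the optimal tradeoff, $\Theta(n^2/s+n)$ for every $s$, in the model of~\cite{Stout22} and for its definition of a figure, which uses edge adjacency.
In particular, peak power $n$ achieves the minimum time $\Theta(n)$ and the minimum energy $\Theta(n^2)$ together.
The same algorithm performs broadcast and reduction over figures.
These were previously known to take $O(n^2/s)$ time, for $s\le n$, only once the figures had been labeled and their pixels ranked~\cite[Theorem~3]{Stout22}.

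The logarithm arises because each level of a divide-and-conquer algorithm moves one word for each pixel on the border of a subsquare.
By planarity the connections among these pixels can be described with $O(1)$ bits each, which saves a factor of $\log n$ when the bits are packed into words.
This does not label the image, however, because the labels themselves are full words.
We therefore use the recursion only to build a spanning forest and to assign priorities along its Euler tours.
The priorities allow the tours to be cut into pieces without conflicts and without any estimate of their lengths, and the labels then travel along the pieces a constant number of times.

Several ingredients are borrowed.
Solving small subproblems in a compact submesh, and combining there the results for pieces of large figures, come from~\cite{Stout22}.
Euler tours are from Tarjan and Vishkin~\cite{TarjanVishkin}, and cutting a list into sublists is standard in list ranking~\cite{AndersonMiller}.
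Noncrossing partitions~\cite{Kreweras} and their parenthesis codes are classical.
Our priorities form a vertex ranking in the sense of~\cite{Iyer}, and our scheduler is a deterministic form of work stealing~\cite{BlumofeLeiserson}.

Section~\ref{sec:fund} describes the model and some data movement operations.
Section~\ref{sec:image} proves the optimal bound.
Section~\ref{sec:general} treats corner adjacency and higher dimensions, where planarity is unavailable.
There the extra factor is at most $\log\log n$, and is constant if $s\le n^{d-1-\epsilon}$.
Section~\ref{sec:final} mentions some open questions.

\section{Fundamentals}\label{sec:fund}

We use the model of~\cite{Stout22}.
The processors form an $n\times n$ grid, with $n$ a power of 2.
Each knows its coordinates and its z-order index, and holds a fixed number of words of $\Theta(\log n)$ bits.
Operating on a word, or sending one to a neighbor, costs unit time and energy.
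We need only arithmetic, comparisons, shifts and Boolean operations.
Throughout, $n$ is larger than a suitable constant, and $\lambda$ is the power of 2 with $\log_2 n\le\lambda<2\log_2 n$.

For $m$ a power of 2, the mesh is partitioned into $m\times m$ squares called \textit{$m$-blocks}.
The \textit{border} of a block consists of its outermost processors, listed clockwise from a fixed corner.

\subsection{Squirrels}

Stout describes low power algorithms in terms of \textit{squirrels}.
A squirrel has an id and a fixed number of words of memory.
In one step it can read and write at its current processor and move to a neighbor.
Only $O(1)$ squirrels may be at one processor at a time.
An algorithm for $s$ squirrels has peak power at most $s$.

Our squirrels start evenly spread over the mesh, and those working on a block are called its \textit{crew}.
Every stage of our algorithms either has a known time bound or ends when the whole crew learns that it is finished, so the squirrels can stay synchronized by counting steps.

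\subsection{Workshops}

Call a computation on $O(x)$ records \textit{routine} if it has a deterministic PRAM algorithm using $O(x)$ processors, $O(x)$ words and $\plog(x)$ steps.
Examples are sorting, prefix operations, ranking lists and cycles, and finding components and spanning forests~\cite{JaJa}.
We do such a computation in a \textit{workshop}, a cubical submesh of $\Theta(x)$ processors.
In dimension $d$ a PRAM step can be simulated there by sorting, in $O(x^{1/d})$ mesh steps~\cite{MillerStout,ThompsonKung}.
A crew of $p=O(x)$ squirrels simulates a mesh step in $O(x/p)$ time, each squirrel scanning its own subcube~\cite[Section~2.2]{Stout22}.
Thus a routine computation takes time
\begin{equation}\label{eq:routine}
O\bigl(x^{1+1/d}\,\plog(x)/p\bigr).
\end{equation}
Until Section~\ref{sec:general} we have $d=2$, and the workshop of an $m$-block has $\Theta(m)$ processors unless stated otherwise.

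\subsection{Moving Data}

\begin{proposition}\label{prop:move}
Suppose an $m$-block has a crew of $p\le m$ squirrels.
\begin{enumerate}
\item[(a)] In $O(m)$ time every squirrel can move to a destination of its choice in the block, provided that only $O(1)$ choose the same one.
\item[(b)] Given $O(m)$ records at arbitrary processors of the block, $O(1)$ per processor, in $O(m^2/p)$ time the crew can bring them to the workshop, do a routine computation, and return an answer to each.
\end{enumerate}
\end{proposition}
\textit{Proof:\,}
(a) Number the crew from 0.
All start together, and squirrel $i$ runs along its row to column $i$ of the block.
At any moment the squirrels passing through a processor in one direction all had the same starting point, and at most one squirrel has stopped there.
Next, each squirrel moves along its own column to the row of its destination.
The last phase is a phase of the first kind with time reversed.

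(b) The crew scans the rows, numbering the records within each row, and carries the $m$ row counts to the workshop by $O(m/p)$ uses of (a).
A routine computation lists the pair (row, number) of every record.
The records are fetched in $O(m/p)$ batches.
Squirrel $i$ takes a pair and goes to column $i$ of that row.
It then runs without pausing to the right end, to the left end, and back to column $i$, picking up its record on the way.
During this run at most two squirrels are at any processor.
Finally it takes the record, with its coordinates, to the workshop.
The answers are returned in batches by (a).
Each batch takes $O(m)$ time, and the routine computations take $O(m^2/p)$ time by~(\ref{eq:routine}).
$\Box$
\medskip

Short items are moved in \textit{packets}.
A packet consists of a starting position and $O(\lambda)$ bits concerning consecutive processors on a border, or in the snake order of a workshop.
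It occupies $O(1)$ words.
A squirrel loads or unloads it by walking along these processors, in time proportional to the number of bits, which will always be $O(m)$ in an $m$-block.
Each processor will be involved in $O(1)$ packets at a time.
By (a), moving $y$ packets then takes $O(m+my/p)$ time.

\section{Image Labeling}\label{sec:image}

An image has one pixel at each processor, and each pixel has a color that fits in a word.
Let $H$ be the graph joining pixels that share an edge and have the same color.
Its components are the \textit{figures}.
A \textit{labeling} gives two pixels the same label exactly when they are in the same figure.

We solve a more general problem.
Each pixel holds a value from a commutative semigroup whose elements occupy $O(1)$ words and can be multiplied in constant time.
We adjoin an identity if there is none.
\textit{Reduction over figures} gives every pixel the product of the values in its figure.
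Taking the minimum of the z-order indices yields the labels used in~\cite{Stout22}, and giving all but one pixel of a figure the identity yields a broadcast.

\begin{theorem}\label{thm:main}
For every $s\ge1$, labeling and reduction over the figures of an $n\times n$ image with edge adjacency can be performed deterministically in $O(n^2/s+n)$ time using peak power $s$.
Every labeling algorithm with peak power $s$ takes $\Omega(n^2/s+n)$ time in the worst case.
\end{theorem}

The proof occupies the rest of this section.
By leaving some squirrels unused we may assume that $s$ is a power of 4 and $s\le n$.
Put
\[
T=n^2/s\ge n .
\]
Each $\sqrt T$-block has one squirrel, which first records at each pixel its incident edges in $H$.
For $m\ge\sqrt T$ an $m$-block has a crew of $m^2/T\le m$ squirrels, so Proposition~\ref{prop:move} applies, and part (b) takes $O(T)$ time.

To \textit{solve} a block $Q$ is to perform reduction over the components of the induced graph $H[Q]$.
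We first solve blocks of side at most $T/\lambda^3$ in $O(T)$ time, and then show how to increase the side by a factor of $\lambda$.

\subsection{Forests and Priorities}

A partition of a sequence is \textit{noncrossing} if there are no positions $a<b<c<e$ with $a,c$ in one class and $b,e$ in another.
The components of $H[Q]$ induce a noncrossing partition of the border of $Q$, since vertex-disjoint grid paths in $Q$ cannot cross.

Such a partition is determined by two \textit{flags} per position, telling whether it is the first and whether it is the last of its class.
Indeed, the intervals spanned by the classes are nested or disjoint, and a position belongs to the class of the innermost interval containing it.
Prefix sums of the flags give the number $h_i$ of intervals containing position $i$.
The class of $i$ begins at the last $j\le i$ that is flagged first and has $h_j=h_i$.
Thus encoding and decoding are routine.

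A \textit{pass} over the $k$-blocks treats $m=2,4,\ldots,k$ in turn.
The workshop of each $m$-block receives a summary of $O(m)$ bits from each quadrant, and reads $O(1)$ bits from each pixel on the borders of the quadrants.
By a routine computation it produces its own summary of $O(m)$ bits, and a self-delimiting string to be written at each of these pixels.
Each string has $O(\log m)$ bits, and their total length is $O(m)$.
The summaries of the quadrants are then erased.

\begin{proposition}\label{prop:pass}
A pass takes $O(T)$ time.
\end{proposition}
\textit{Proof:\,}
Using prefix sums to group consecutive strings, all the data moved for an $m$-block fits in $O(m/\lambda+1)$ packets.
With $p$ squirrels the block therefore takes time
\[
O\bigl(m+m^2/(\lambda p)+m^{3/2}\,\plog(m)/p\bigr).
\]
If $m\ge\sqrt T$ then $p=m^2/T$.
If $m<\sqrt T$ then $p=1$, and each squirrel handles $T/m^2$ blocks in snake order.
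In both cases all the $m$-blocks are finished in
\[
O\bigl(m+T/\lambda+T\,\plog(m)/\sqrt m\,\bigr)
\]
time.
The sum over the at most $\lambda$ values of $m$ is $O(T)$.
$\Box$
\medskip

Replace each edge of a forest by two opposite directed edges, called \textit{darts}.
The successor of the dart $(u,v)$ is $(v,x)$, where $x$ follows $u$ in a fixed cyclic order of the forest neighbors of $v$.
For forests in the grid we use the clockwise order.
The darts of each nontrivial tree then form a single cycle, its \textit{tour}, which a squirrel can follow in either direction.
A dart in the grid has \textit{level} $j$ if the smallest block containing both of its ends has side $2^j$.

\begin{proposition}\label{prop:priority}
In $O(T)$ time one can mark a spanning forest of $H[Q]$ in every $k$-block $Q$, and store with each dart a priority from a totally ordered set, so that
\begin{enumerate}
\item[(a)] the priority determines the level, and at most $j+4$ priorities are used at level $j$;
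\item[(b)] in going along a tour from a dart to another of equal priority, one passes a dart of higher priority.
\end{enumerate}
\end{proposition}
\textit{Proof:\,}
Two passes are used.
In the first, the summary of a block consists of the flags of its border partition.
The workshop forms the multigraph whose vertices are the border classes of the four quadrants and whose edges are the edges of $H$ joining different quadrants.
It chooses a spanning forest of this multigraph, marks the chosen edges at their endpoints, and computes the new border partition.
By induction the marked edges inside each block form a spanning forest for that block.

In the second pass, match each dart entering a block with the next dart on its tour that leaves the block.
This matching is noncrossing.
To see this, draw each tour as the boundary of a thin neighborhood of its tree.
These are disjoint simple closed curves, and matched darts are joined by an arc of such a curve inside the square occupied by the block.
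The order of the crossing points around the square is determined by the forest edges at the border.
Hence the matching can serve as a summary of $O(m)$ bits.
For a single pixel it is determined by the incident forest edges.

In a block of side $m=2^j$, the matchings of the quadrants link together into paths and cycles.
A path runs from a dart entering the block to one leaving it, and its interior elements have level $j$.
The ends of the paths give the new summary.
A cycle consists of the level $j$ darts of a tour contained in the block.
Number the level $j$ darts $1,2,\ldots$ along each path, and $0,1,2,\ldots$ around each cycle, starting anywhere.
The dart numbered $i$ receives priority $(j,\nu(i))$, where $2^{\nu(i)}$ is the largest power of 2 dividing $i$, and $\nu(0)=\infty$.
Priorities are ordered lexicographically.

The block has at most $4m$ darts of level $j$, which gives (a).
The finite values of $\nu$ are sent in unary, and $\infty$ by a special symbol.
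Since $\sum_{i=1}^t\nu(i)\le t$, this uses $O(m)$ bits in all, as a pass requires.

For (b), let the common priority be $(j,\nu)$.
If no dart of higher level is passed then we stay in one $2^j$-block, and so follow one of its paths or cycles.
This has at most one dart numbered 0, so $\nu$ is finite, and if that dart is passed we are done.
Otherwise the numbers increase from one odd multiple of $2^\nu$ to another, and an even multiple lies between them.
$\Box$

\subsection{Sharing the Work}

The squirrels will have to perform jobs whose lengths are not known in advance.

\begin{proposition}\label{prop:share}
Let a $k$-block have a crew of $p\le k$ squirrels.
Let $P$ be a walk in the block that visits each pixel $O(1)$ times and whose $i$th position can be computed in constant time.
Suppose each position has $O(1)$ jobs, each of which takes one squirrel $O(k)$ steps and returns it to that position.
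Suppose also that the jobs do not affect each other, and that each pixel is visited by $O(1)$ of them.
Then all the jobs can be completed in $O(W/p+k\lambda)$ time, where $W$ is the time to scan $P$ plus the total time of the jobs.
\end{proposition}
\textit{Proof:\,}
Each squirrel owns an interval of unstarted positions of $P$, and may also have one position in progress.
It is \textit{idle} if it has no work of either kind.
Initially $P$ is divided evenly.
The squirrels work for $k$ steps and then meet in a workshop of $\Theta(p)$ processors.
If all are idle they stop.
Otherwise, if at least half are idle, each of the others gives half of its interval to a different idle squirrel.
They then go to their places and work for another $k$ steps, and so on.
A meeting takes $O(k)$ time by Proposition~\ref{prop:move}(a) and~(\ref{eq:routine}).

If fewer than half are idle at a meeting then at least $pk/2$ steps of work were done since the previous one.
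There are $O(W/(pk))$ such meetings.
Every other meeting reduces the maximum interval length from $\ell$ to at most $\lceil\ell/2\rceil$.
After $O(\lambda)$ of these no interval has more than one position, and then every squirrel finishes within $O(k)$ steps of work.
$\Box$

\subsection{Solving Small Blocks}

\begin{proposition}\label{prop:small}
If $\sqrt T\le k\le\min(n,T/\lambda^3)$ then all $k$-blocks can be solved in $O(T)$ time.
\end{proposition}
\textit{Proof:\,}
Apply Proposition~\ref{prop:priority}, and consider one block with its $p=k^2/T$ squirrels.
We cut its tours into pieces, using one round for each priority, from highest to lowest.
Initially all darts are unclaimed.
In a round, every unclaimed dart of the current priority starts a job.
The job claims this dart, then up to $k$ darts following it, and then up to $k$ darts preceding it, stopping in each direction if it meets a claimed dart.
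The darts it claims form a \textit{piece}, and it marks the first of them.

Call a maximal run of unclaimed darts, possibly an entire tour, a \textit{gap}.
When a round begins all darts of higher priority have been claimed.
By Proposition~\ref{prop:priority}(b), each gap contains at most one dart of the current priority.
Thus the jobs of a round work in different gaps and do not affect each other.
Each takes time proportional to the length of its piece, which is at most $2k+1$.
There are fewer than $2k^2$ darts, so the jobs of all rounds take $O(k^2)$ steps in total.

A vertical dart of level $j$ has an end in a row congruent to $2^{j-1}$ modulo $2^j$, and similarly for horizontal darts and columns.
For a round of level $j$ we apply Proposition~\ref{prop:share} to a walk that snakes through these rows and then these columns.
It has length $O(k^2/2^j)$.
By Proposition~\ref{prop:priority}(a) there are $O(\lambda^2)$ rounds, and their walks have total length $O(\sum_j (j+4)k^2/2^j)=O(k^2)$.
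The time for all rounds is therefore $O(k^2/p+k\lambda^3)=O(T)$.

We claim that at most $4k$ pieces are not entire tours.
Call a piece \textit{long} if it has more than $k$ darts, and \textit{short} otherwise.
There are at most $2k$ long pieces.
A short piece fills its gap, since its job was stopped in both directions.
If it is not an entire tour then it immediately follows a piece from an earlier round.
That piece did not fill its own gap, and so is long.
Each long piece is followed by only one piece, which proves the claim.

The reduction is completed by two \textit{sweeps}, each having one job per piece.
Isolated pixels already have their answers.
Every other pixel assigns its value to one dart leaving it, and the remaining darts get the identity.
In the first sweep a job starts at a marked dart and multiplies values until it reaches the next mark.
If this is its own mark, it goes around again and writes the product at every pixel.
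Otherwise it walks back and leaves a record containing the product and the two marked darts.
There are $O(k)$ records, linked in cycles.
Using Proposition~\ref{prop:move}(b), each is given the product over its cycle.
In the second sweep these products are written along the corresponding pieces.
Each sweep takes $O(T)$ time, by Proposition~\ref{prop:share} with a walk through the whole block.
$\Box$

\subsection{Enlarging the Blocks}

When $s$ is close to $n$ there is time for only a constant number of meetings of all the squirrels.
However, if a block has few enough subblocks then the flags from all of their borders can be brought to one place, where the work can be scheduled in advance.

\begin{proposition}\label{prop:enlarge}
Let $k\ge\sqrt T$ and $K=rk\le n$, where $r\le\lambda$ is a power of 2.
If the $k$-blocks can be solved in $O(T)$ time for every semigroup, then so can the $K$-blocks.
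\end{proposition}
\textit{Proof:\,}
Call the components within $k$-blocks \textit{local}.
Solve the $k$-blocks so that each pixel learns the label and product of its local component, and whether that component meets the border of its $k$-block.
Using Proposition~\ref{prop:move}(b), give each border pixel its flags and the coordinates of the previous and next members of its class.

Fix a $K$-block $Q$, with its $p=K^2/T$ squirrels.
Let $\Gamma$ be the graph whose vertices are the $O(rK)$ border pixels of the $k$-blocks in $Q$.
Its edges are the edges of $H[Q]$ joining different $k$-blocks, together with \textit{links} joining consecutive members of each class.
It has degree at most 4, and two vertices are connected in $\Gamma$ exactly when they are connected in $H[Q]$.
Give the first member of each class the product of its local component, and the other members the identity.
We perform reduction over the components of $\Gamma$.

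The flags and the incident grid edges describe $\Gamma$ with $O(1)$ bits per vertex.
Since $r\le\lambda\le k$, the description fits in $O(K)$ packets.
These are moved to a workshop of $\Theta(rK)$ processors in $O(K^2/p)=O(T)$ time.
By~(\ref{eq:routine}), a routine computation there takes $O(T\,\plog(n)/\sqrt K)$ time, which is $O(T)$ because $K\ge\sqrt n$.

The workshop finds a spanning forest of $\Gamma$ and its tours, ordering the edges at a vertex by a fixed rule (previous, next, then the grid directions).
It cuts each tour into pieces of $r$ darts, the last of which may be shorter.
A tour of length $\ell>r$ has at most $2\ell/r$ pieces, so only $O(K)$ pieces are not entire tours.
Give each vertex a weight equal to 1 plus the total length of the pieces starting there.
Each weight is $O(r)$ and their sum is $O(rK)$.
Hence prefix sums divide the $r^2$ borders into $O(K+r^2)=O(K)$ intervals, each of weight $O(r)$.
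The list of intervals stays in the workshop.
The forest edges and the first darts of pieces are marked at their pixels, again using $O(K)$ packets.

A squirrel traverses a link as follows.
In coordinates relative to the $k$-block, let $i(u)$ be the column of the border pixel $u$ if it is in the top or bottom row, and its row otherwise.
The route from $u$ to $v$ goes straight to the diagonal pixel $(i(u),i(u))$, then along a row and a column to $(i(v),i(v))$, and then straight to $v$.
It has length $O(k)$ and uses only the rows and columns numbered $i(u)$ or $i(v)$.
At most four border pixels have the same value of $i$, so each pixel lies on the routes of $O(1)$ darts.

We now perform the two sweeps from the proof of Proposition~\ref{prop:small} on the pieces of $\Gamma$.
A sweep consists of $O(K/p)$ batches.
In a batch each squirrel takes an interval from the workshop, walks along it, and does the jobs of the pieces starting there.
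This takes $O(rk)=O(K)$ time.
The intervals are disjoint and each piece is handled by one squirrel, so only $O(1)$ squirrels are ever at one pixel.
Thus a sweep takes $O(K^2/p)=O(T)$ time.
Between the sweeps the $O(K)$ records are combined by Proposition~\ref{prop:move}(b).

Finally, in each local component that meets its border, give the first border pixel the product just computed and every other pixel the identity.
The other local components keep their original values.
Solving the $k$-blocks once more solves $Q$.
$\Box$
\medskip

\noindent
\textit{Proof of Theorem~\ref{thm:main}:\,}
If $T\ge n\lambda^3$, apply Proposition~\ref{prop:small} with $k=n$.
Otherwise apply it with $k=T/\lambda^3$, which is at least $\sqrt T$ because $T\ge n\ge\lambda^6$.
Since $n/k\le\lambda^3$, at most three applications of Proposition~\ref{prop:enlarge} then solve the whole mesh.
Each changes the time and the storage per processor by a constant factor.

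For the lower bound, on an all-white image every pixel must be examined, since making any one of them black changes the answer.
This takes $\Omega(n^2/s)$ time.
Next consider a white image with a black top row.
Whether the two ends of this row have equal labels depends on the color of its middle pixel, which is at distance $\Omega(n)$ from both.
$\Box$

\begin{corollary}
Using peak power $s$, in $O(n^2/s+n)$ time one can
\begin{enumerate}
\item[(a)] decide whether an $n\times n$ black/white maze has a path from its start to its goal;
\item[(b)] find the area, perimeter and bounding box of every figure;
\item[(c)] label the figures under corner adjacency, if the number of colors is fixed.
\end{enumerate}
\end{corollary}
\textit{Proof:\,}
Parts (a) and (b) are reductions over figures.
For (c), treat one color at a time.
Refine the grid to include the corners and edge midpoints between pixels, with each processor simulating $2\times2$ points.
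Make a point black if it lies in the closed square of a pixel of the given color.
The black figures under edge adjacency correspond to the figures of that color under corner adjacency.
$\Box$

\section{Corner Adjacency and Higher Dimensions}\label{sec:general}

With corner adjacency and many colors, or in three dimensions, figures can cross one another, and the flags no longer describe a border.
We now consider a $d$-dimensional mesh of side $n$.
Let $H$ be any graph on its processors in which the ends of each edge differ by at most 1 in every coordinate, and suppose each processor knows its edges.

\begin{theorem}\label{thm:general}
For fixed $d\ge2$ and every $s\ge1$, the components of $H$ can be labeled deterministically in $O((n^d\log\log n)/s+n)$ time using peak power $s$.
If $s\le n^{d-1-\epsilon}$ for a fixed $\epsilon>0$ then the time is $\Theta(n^d/s)$, which is optimal.
\end{theorem}

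The idea is to merge many blocks at once, so that there are few levels.
By reducing $s$ we may assume that $T=n^d/s$ is a power of $2^d$ and $T\ge n/\lambda$.
Blocks are now cubes, and the smallest ones used have side $k_0=T^{1/d}=n^{\Omega(1)}$.

Let $a_k$ be the least power of 2 that is at least $k^{1-1/d}$.
The workshop of a $k$-block is the cube of side $a_k$ whose lowest corner is at the center of the block.
It keeps a \textit{summary}, with a record for each border processor.
The record contains the processor's coordinates, its edges leaving the block, and its label, which is the least index in its component within the block.

Summaries can be kept for all block sizes at once.
A processor in the workshop of a $K$-block has coordinates less than $k/2$ modulo $k$ whenever $2a_K\le k<K$.
So if it is also in the workshop of a smaller $k$-block then $k<4K^{1-1/d}$.
As all sides lie between $n^{\Omega(1)}$ and $n$, each processor is in $O(1)$ workshops.

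A $k$-block has a crew of $\min(k^d/T,a_k^d)$ squirrels, and any surplus squirrels wait in the smaller workshops.
A crew of $p$ squirrels stands in a lattice formation, one in each of $p$ equal subcubes of a workshop.
By translating rigidly it can carry $y$ words, spread evenly over the subcubes, a distance $O(\ell)$ in $O(\ell+\ell y/p)$ time, for $\ell\ge k$.
Crews are combined or separated by moving one formation at a time, adjusting its position and spacing one coordinate at a time.
On each line the starting points are distinct, as are the destinations, so only $O(1)$ squirrels meet.
Regrouping the $r^d$ crews of an $rk$-block thus takes $O(r^{d+1}k)$ time.

Let $Q$ be an $rk$-block.
A \textit{class} is a component within one of its $k$-blocks that meets the border of that $k$-block.
Suppose each class has an integer value of $O(\lambda)$ bits, stored in its workshop.
A \textit{merge} replaces this by the least value of any class in the same component of $H[Q]$.

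The following proof uses the ruling set method of Awerbuch, Goldberg, Luby and Plotkin~\cite{AGLP}, with a large base as in~\cite{KMW,SEW}.
It also uses the familiar fact that a set of edges can be replaced by a spanning forest of it, as in~\cite{StoutMSF}.

\begin{proposition}\label{prop:merge}
Let $k\ge k_0$, and let $r\ge2$ be a power of 2 such that
\begin{equation}\label{eq:r}
rk\le n,\qquad r^{d+1}\le k^{1/(2d)},\qquad \lambda r^{2d+1}\le T/k .
\end{equation}
Then a merge in every $rk$-block takes $O(T)$ time.
\end{proposition}
\textit{Proof:\,}
Put $M=k^{d-1}$.
Let $\Gamma$ be the multigraph whose vertices are the classes, named by their labels, and whose edges are the edges of $H[Q]$ joining different $k$-blocks.
Each workshop holds $O(M)$ vertices and ends of edges.
Neighboring workshops list their common edges in the same order, by coordinates.

All $p=r^dk^d/T\le M$ squirrels of $Q$ form one crew, spaced to fit the workshop of a $k$-block.
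It simulates a synchronous distributed algorithm on $\Gamma$.
For each round it visits the $r^d$ workshops in snake order.
At each one it does a routine computation and carries the outgoing messages to the at most $3^d-1$ neighboring workshops.
Each word carried costs $O(k/p)$ time, and by~(\ref{eq:routine}) each round costs an additional
\[
O\bigl(r^dk+r^dM^{1+1/d}\,\plog(n)/p\bigr)=O\bigl(r^dk+T\,\plog(n)/k^{1/d}\bigr).
\]
By~(\ref{eq:r}) it therefore suffices to use $O(\lambda r^{d+1})$ rounds and to carry $O(r^dM)$ words in total.

We first select well separated vertices.
Let $L=r^d$, and write the names in base $r$ with $D=O(\lambda/\log r)$ digits.
Initially every vertex is a candidate.
There is one phase of $rL$ rounds for each digit.
A candidate whose digit is $b$ starts a signal at time $bL$ of the phase, unless a signal has reached it by then, in which case it ceases to be a candidate.
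The first time in a phase that a vertex starts or receives a signal, it sends one along all its edges.

Candidates that survive a phase and differ in its digit are more than $L$ apart, since otherwise the later one would have been reached in time.
A candidate eliminated in a phase is within distance $rL$ of one that survives that phase.
Hence the final survivors are more than $L$ apart, and every vertex is within distance $DrL$ of one of them.

To send the signals between two workshops, divide their common edges into groups of $rL\le M$.
The message for a round lists, group by group, the positions within the group of the edges that carry a signal, with an $O(1)$-bit marker ending each group.
A position takes $O(\log r)$ bits, and each edge signals at most once per phase in each direction.
So a phase uses $O(M\log r)$ bits for positions and $O(M)$ bits for markers.
We pack whole positions and markers into words, and a prefix count of the markers recovers the groups, so coding and decoding are routine.
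All $D$ phases use $O(M\lambda)$ bits, that is, $O(M)$ words, for each pair of neighboring workshops.
The partly filled last word of each message is covered by the cost per round.

Next, a simultaneous breadth-first search from the survivors, lasting $DrL$ rounds, partitions $\Gamma$ into trees, which we call \textit{clusters}.
The ends of each edge exchange their cluster names.
The least value in each cluster is passed up to its root, one depth at a time.
These steps send $O(1)$ words per edge.

If a component of $\Gamma$ has more than one survivor, then each of them has at least $L/2$ vertices within distance $L/2$, and these sets are disjoint.
Thus only $O(r^dM/L)=O(M)$ clusters have an edge to another cluster.
The crew goes through the workshops carrying a spanning forest of the edges between clusters seen so far, with the clusters as vertices.
At each workshop it adds the local edges and recomputes the forest, which always has $O(M)$ edges.
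On a second trip it collects the values of the clusters in the forest, and on a third it gives each of their roots the least value in its tree of the forest.
The three trips carry $O(r^dM)$ words.
Every other cluster is an entire component of $\Gamma$.
Sending the values from the roots down the clusters completes the merge, after $O(DrL)=O(\lambda r^{d+1})$ rounds in all.
$\Box$
\medskip

\noindent
\textit{Proof of Theorem~\ref{thm:general}:\,}
Each squirrel labels a $k_0$-block by depth-first search and carries the $O(k_0^{d-1})$ border records to its workshop, in $O(T)$ time.
The side is then increased in stages until it is $n$.

At side $k$, let $r\ge2$ be the largest power of 2 satisfying~(\ref{eq:r}), if there is one, and put $K=rk$.
Merge, using the labels as values.
The $O(r^{d-1})$ subblocks that meet the border of a $K$-block then send their records for that border, with the new labels, to its workshop.
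This workshop consists of $\Theta(r^{d-1})$ cubes of side $a_k$, each of which receives from $O(1)$ subblocks.
With $p=K^d/T$ squirrels the transfer takes $O(r^{d-1}k^{d-1}K/p)=O(T)$ time.
Regrouping also takes $O(T)$ time, by~(\ref{eq:r}).

If there is no such $r$, put $K=2k$ and merge directly.
The $2^d$ crews in turn carry their data to the workshop of the $K$-block, where the merge is a routine computation, and then carry the results back.
Each makes $O(1+T/k)$ trips, so with~(\ref{eq:routine}) this stage takes $O(T+K)$ time.

At side $n$ the labels in the summary are final, and the stages are now undone in reverse order.
A $K$-block returns the final labels of its border to its subblocks.
Each class takes as its value the minimum of its own label and any labels returned to it, and the merge is repeated.
A component within the $K$-block either meets its border, and so receives its final label, or is an entire component of $H$.
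In both cases its classes obtain their final labels.
At side $k_0$, depth-first search spreads the labels to all processors.

It remains to count the stages.
Let $q=T/k$.
There is a constant $c>0$ such that, while $q\ge\lambda^2$, every stage but the last has $r\ge k^c$ or $r\ge q^c$.
The first case occurs $O(1)$ times, since $k\ge n^{\Omega(1)}$.
The second multiplies $\log q$ by at most $1-c$, and so occurs $O(\log\log n)$ times.
Once $q<\lambda^2$ we have $k>n/\lambda^3$, and only $O(\log\log n)$ stages remain.
The sides $K$ sum to $O(n)$, so the total time is $O(T\log\log n+n)$.

If $s\le n^{d-1-\epsilon}$ then $q\ge n^\epsilon$ throughout.
Every stage but the last has $r=n^{\Omega(1)}$, so there are $O(1)$ stages and the time is $O(T)$.
This is optimal because, as in Theorem~\ref{thm:main}, $\Omega(n^d)$ processors must be examined.
$\Box$

\section{Final Remarks}\label{sec:final}

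For two-dimensional images with edge adjacency, Theorem~\ref{thm:main} shows that time falls in proportion to peak power until it reaches the diameter of the mesh.
Without planarity we have shown this only for $s\le n^{d-1-\epsilon}$.
It remains open whether the factor $\log\log n$ in Theorem~\ref{thm:general} is needed when $s$ is near $n^{d-1}$.

Both algorithms pack many short items into a word.
The model allows this, but it would be interesting to know whether Theorem~\ref{thm:main} still holds if every item moved is charged as a full word.
We have bounded the peak power and the total energy, but not the energy used by an individual processor, which is considered in~\cite[Section~4]{Stout22}.

Finally, the paths of our squirrels depend on the image, since they follow its tours.
The question in~\cite{Stout22} of the optimal labeling time when the motion must be independent of the data is not settled here.

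\end{document}
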